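# Maximum likelihood and least squares on polynomial sieves: exponential bounds with no log *n* factor

Claude

*Autonomous unpublished manuscript*

Risk bounds for minimum contrast estimators on a sieve with $D$ parameters usually consist of a bias term and a term $\mathscr L D/n$. The factor $\mathscr L$ comes from covering assumptions and often grows like $\log n$. We show that $\mathscr L D$ can be replaced by one linear invariant of the sieve, its *capacity* $V$, which is a Vapnik–Chervonenkis dimension relative to half-spaces. For independent observations with an arbitrary common density, the squared Hellinger risk of the maximum likelihood estimator is at most a universal multiple of the Kullback–Leibler bias plus $V/n$. The likelihood ratio obeys a corresponding exponential bound. No boundedness, positivity or identifiability is assumed. A similar result holds for least squares with sub-Gaussian errors and truncated loss. If the sieve is polynomial of degree $m$ in $D$ parameters, then $V\le 2D\log_2(12m)$, and the resulting Hellinger rate cannot be improved in general. This covers all linear sieves and all finite Bayesian networks with hidden variables. We also prove that, for well-specified $k$-component Gaussian location mixtures in $\mathbb R^d$ with means of norm at most $R$, $R\ge1$, maximum likelihood has risk $O(kd\log(ekR)/n)$. For one-hidden-layer nets with bounded weights and an analytic sigmoid, we reduce $\log n$ to $\log\log n$.

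*Keywords:* empirical processes; finite mixtures; latent variable models; likelihood ratio; maximum likelihood estimation; metric dimension; sieves

## 1. Introduction

Suppose that $Z_1,\dots,Z_n$ are drawn independently from a distribution $s$ on $D$ points. The maximum likelihood estimator $\hat s$ is the vector of observed frequencies. Comparing the Hellinger distance $h$ with the $\chi^2$ divergence gives

$$\mathrm E[h^2(s,\hat s)]\le D/(2n). \tag{1.1}$$

This holds for every $n$ and every $s$, however small its coordinates. Now let the points be the cells of a large table, and maximize the likelihood over the tables of a given rank. One would like (1.1) to survive, up to a constant, with $D$ the number of parameters. But the model is not convex, it has singularities, and its likelihood ratios are unbounded.

Birgé and Massart (1998) gave a general theory for such questions. For a minimum contrast estimator on a sieve $S$ with $D$ parameters, they obtained bounds of the form

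$$\text{risk}\le C\,[\text{bias}+\mathscr L D/n], \tag{1.2}$$

and identified the size of $\mathscr L$ as the central issue. Their $\mathscr L$ is computed from simultaneous $L_2$ and $L_\infty$ coverings. For maximum likelihood it depends on the sieve even when the sieve is linear: it is of order $\log D$ for trigonometric polynomials, and can be arbitrarily large. For neural nets it is of order $\log n$, because no better entropy bound was available for a small ball than for the whole sieve.

Our purpose is to prove (1.2) without covering assumptions. We attach to $S$ a number $V(S)$ which involves no norm, no sample size and no true distribution, and which can be bounded by counting parameters and degrees. The main result, Theorem 2, concerns independent observations with any common density $s$ and any sieve of densities with $V(S)\le V$. It states that, with probability at least $1-e^{-x}$,

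$$\sum_{i=1}^n\log\frac ts(Z_i)\le-\frac n8h^2(s,t)+\kappa(V+x)\qquad\text{for all }t\in S, \tag{1.3}$$

where $\kappa$ is universal. When the densities are polynomials of degree $m$ in the parameters, this gives (1.2) with $\mathscr L=\log(em)$.

Earlier bounds for the likelihood ratio mostly rest on bracketing entropy (Wong and Shen 1995; van de Geer 2000; Kaji 2026). Global entropy costs a factor $\log n$. Local bracketing entropy avoids it, but the available estimates, such as those of Gassiat and van Handel (2014) for mixtures, depend on the true density. So do the asymptotic results on singular models of Drton (2009) and Watanabe (2009). The bounds of Baraud and Birgé (2018) for VC-subgraph models are uniform, but they contain a logarithm of $n$ and, for nonconvex models, concern a different estimator.

Uniform results without this logarithm are known in special cases. For least squares on linear spaces, see Koltchinskii (2006) and Mourtada *et al.* (2021). Compton *et al.* (2026) bound the local Hellinger entropy of the convex hull of finitely many densities. Doss *et al.* (2023) do so for Gaussian mixtures with a fixed number of components, and reach the optimal rate with an estimator built from tests. As far as we know, no bound of the form (1.3) was available for general polynomial sieves.

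The proof has two steps. We bound the entropy of small balls by applying the packing theorem of Haussler (1995) to random linear combinations of point values. We then control the large values of the likelihood ratio, at all heights at once, by hiding the sample in a much larger Poisson process.

Section 2 explains the first idea in a simple case. Section 3 defines the capacity and gives its metric consequences. The statistical results are in Section 4, and the inequalities behind them in Section 5. Section 6 discusses their limits. The longer proofs are in Section 7.

## 2. Motivations

Throughout, $\kappa$ denotes a positive numerical constant whose value may change from one occurrence to the next, and $V\ge1$. We write

$$\tau(u)=(-1)\vee(u\wedge1),\qquad\omega(u)=u^2\wedge|u|,\qquad\log_+u=\log(u\vee1),$$

and $\tau f$ for $\tau\circ f$.

Consider the $N$ coordinate vectors of $\mathbb R^N$, viewed as functions on $\{1,\dots,N\}$. Their pseudo-dimension is one, yet they are $N$ well-separated points of the unit ball. A single evaluation seldom distinguishes two of them, which is why the usual VC bounds cannot control small balls.

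A random linear functional does much better. Let $g$ be a standard Gaussian vector, and let $f,f'$ be unit vectors at distance at least $\eta$. Then $\langle g,f\rangle$ and $\langle g,f'\rangle$ have opposite signs with probability at least $\eta/\pi$, as in the rounding argument of Goemans and Williamson (1995). Suppose that the half-spaces $\{g:\langle g,f\rangle>0\}$, $f\in\mathscr F$, have VC dimension at most $V$. Haussler's theorem then shows that $\mathscr F$ contains at most $(\kappa/\eta)^V$ unit vectors that are $\eta$-separated. The same bound holds on a sphere of any radius, and in any ambient dimension.

For the likelihood, two further problems arise. The natural measure of the size of $f=t/s-1$ is not a Hilbert norm, so we shall replace $g$ by a compound Poisson functional. Moreover, $\log(t/s)$ is unbounded, and its large values need an argument of their own.

## 3. The sieves

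We assume that each class of measurable functions has a countable subset that is sequentially dense for pointwise convergence. This holds whenever the functions depend continuously on a Euclidean parameter. Our uniform inequalities pass to pointwise limits, so classes may be taken countable in the proofs.

### 3.1. A linear invariant

**Definition 1.** *Let $\mathscr F$ be a class of real functions on a set. Its* capacity *$V(\mathscr F)$ is the supremum of the integers $q$ with the following property. There exist finite linear combinations $L_1,\dots,L_q$ of point evaluations, and real numbers $u_1,\dots,u_q$, such that $(\mathbb 1\{L_if>u_i\})_{i\le q}$ takes all $2^q$ values as $f$ ranges over $\mathscr F$.*

Allowing only single evaluations would give the pseudo-dimension. We say that $\mathscr F=\{f_\theta:\theta\in\Theta\}$ is *polynomial of type $(D,m)$* if $\Theta\subset\mathbb R^D$ and $\theta\mapsto f_\theta(z)$ is a polynomial of degree at most $m$ for every $z$. Here $D,m\ge1$. Both the set $\Theta$ and the dependence on $z$ are arbitrary.

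**Proposition 1.**

*(i) For fixed maps $a,b,\pi$, the class $\{a\cdot(f\circ\pi)+b:f\in\mathscr F\}$ has capacity at most $V(\mathscr F)$.*

*(ii) A subset of a $D$-dimensional linear space has capacity at most $D$.*

*(iii) A polynomial class of type $(D,m)$ has capacity at most $2D\log_2(12m)$.*

*(iv) A union of $N$ classes of capacity at most $V$ has capacity at most $\kappa(V+\log N)$.*

*Proof.* Part (i) follows from the definition. Part (ii) holds because a proper affine subspace of $\mathbb R^q$ misses an open orthant. Here and in (iii), equalities $L_if=u_i$ are avoided by raising the $u_i$ slightly.

For (iii) we argue as Goldberg and Jerrum (1995). By Warren (1968), $q\ge D$ polynomials of degree at most $m$ in $D$ variables take at most $(4emq/D)^D$ strict sign patterns. Each $L_if_\theta-u_i$ is such a polynomial. Thus $y=q/D$ satisfies $2^y\le4emy\le12m2^{y/2}$.

For (iv), Sauer's lemma gives $2^q\le N(eq/V)^V$ when $q\ge V$. □

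### 3.2. Examples

**Linear sieves.** For maximum likelihood, Birgé and Massart (1998) take $\sqrt t$ in a linear space of dimension $D$. The densities are then polynomial of type $(D,2)$, so $V(S)\le10D$ whatever the space.

**Hidden variables.** Consider a Bayesian network with $m$ nodes, finitely many states at each node, and $D$ free conditional probabilities, which may be shared between nodes. The distribution of any subset of the nodes is polynomial of type $(D,m)$. This includes latent class models, phylogenetic trees, and hidden Markov sequences of a fixed length.

**Low rank.** The $d\times d$ probability tables of rank at most $r$ are polynomial of type $(2dr,2)$.

**Irregular histograms.** Histograms with $D$ pieces on a grid of $N$ cells form a union of at most $(eN/D)^D$ linear spaces. Hence $V(S)\le\kappa D\log(eN/D)$. For $N=2n$ this logarithm is necessary in the risk (Birgé and Massart 1998, Proposition 2), although the pseudo-dimension is only of order $D$. The pseudo-dimension therefore cannot replace the capacity in (1.3).

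### 3.3. Metric interpretation

**Theorem 1.** *Let $\|\cdot\|$ be the norm of $L_2(\mu)$, where $\mu$ is any $\sigma$-finite measure, and let $V(\mathscr F)\le V$, $\sigma>0$ and $0<\eta\le1$. If $f_1,\dots,f_N\in\mathscr F$ satisfy*

$$\|\tau f_i\|\le\sigma,\qquad\|\tau f_i-\tau f_j\|\ge\eta\sigma\quad(i\ne j),$$

*then $N\le(\kappa/\eta)^{4V}$. The same is true with $\tau$ omitted.*

The bound depends neither on $\sigma$ nor on $\mu$. In particular, it applies to empirical measures. It also controls the metric dimension in the sense of Le Cam (1973). Let $h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2\,\mathrm d\mu$.

**Corollary 1.** *Let $S$ be a set of densities with $V(S)\le V$, and let $0<\eta\le1$. A Hellinger ball of radius $\sigma$ contains at most $(\kappa/\eta)^{8V}$ elements of $S$ at mutual distances at least $\eta\sigma$.*

## 4. Statistical results

### 4.1. Maximum likelihood estimation

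Let $Z_1,\dots,Z_n$ be independent with density $s$ relative to a $\sigma$-finite measure $\mu$. Let $S$ be a set of probability densities, which need not contain $s$. Put $K(s,S)=\inf_{t\in S}\int s\log(s/t)\,\mathrm d\mu$. By a *maximum likelihood estimator* we mean any measurable $\hat s\in S$ with $\sum_i\log\hat s(Z_i)\ge\sup_{t\in S}\sum_i\log t(Z_i)-1$.

#### 4.1.1. Upper bounds

**Theorem 2.** *If $V(S)\le V$, then for every density $s$, every $n\ge1$ and every $x\ge0$,*

$$\mathrm P\left[\sup_{t\in S}\left\{\sum_{i=1}^n\log\frac ts(Z_i)+\frac n8h^2(s,t)\right\}>\kappa(V+x)\right]\le e^{-x}. \tag{4.1}$$

*Consequently every maximum likelihood estimator satisfies*

$$\mathrm E[h^2(s,\hat s)]\le8K(s,S)+\kappa V/n. \tag{4.2}$$

**Remarks.**

1. On every linear sieve, the factor $\mathscr L$ in Theorem 3 of Birgé and Massart (1998) can be replaced by a universal constant.
2. For $s\in S$, (4.1) is a finite-sample upper bound of Wilks type. It remains valid at singular points and on the boundary of the model.
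3. For $d\times d$ tables of rank $r$, the risk is at most $\kappa dr/n$. This matches the lower bound of Jain and Orlitsky (2020) for total variation. Their estimator, which is computationally efficient, loses logarithmic factors.

Since the constants are universal, model selection in the manner of Barron *et al.* (1999) needs no further assumption.

**Corollary 2.** *Let $(S_j)$ be countably many sieves with $V(S_j)\le V_j$, where $V_j\ge1$, and let $\sum_je^{-x_j}\le1$. Let $\kappa_0$ be the constant in (4.1). Suppose that $\tilde s$ maximizes $\sum_i\log t(Z_i)-\kappa_0(V_j+x_j)$ over $j$ and $t\in S_j$, to within $1$. Then*

$$\mathrm E[h^2(s,\tilde s)]\le\inf_j\left\{8K(s,S_j)+\kappa(V_j+x_j)/n\right\}.$$

#### 4.1.2. A lower bound

For polynomial sieves, the dependence on the degree cannot be improved.

**Proposition 2.** *For all $D,m,n\ge1$ there is a polynomial set of densities of type $(D,m)$ on which every estimator has maximal squared Hellinger risk at least $\kappa^{-1}[1\wedge(D\log(em)/n)]$.*

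### 4.2. Gaussian mixtures

Let $R\ge1$. Let $S$ consist of the densities of the mixtures $\sum_{i=1}^kw_iN(\theta_i,I_d)$ on $\mathbb R^d$ with $|\theta_i|\le R$. The weights may vanish and the means may coincide. This sieve has infinite capacity, but its small balls are well approximated by polynomial classes.

**Theorem 3.** *For every $s\in S$, inequality (4.1) holds with $V=kd\log(ekR)$. If $d=1$, it also holds with $V=R^2k$. In both cases every maximum likelihood estimator satisfies*

$$\sup_{s\in S}\mathrm E[h^2(s,\hat s)]\le\kappa V/n.$$

Doss *et al.* (2023) showed that the minimax rate is $1\wedge(d/n)$ for fixed $k$ and $R$. The uniform bounds for the maximum likelihood estimator that we know of carry an additional logarithm of $n$. Theorem 3 shows that this estimator attains the minimax rate, with a constant that is nearly linear in $k$.

### 4.3. Regression

Let $Y_i=s(X_i)+W_i$, where the pairs $(X_i,W_i)$ are independent and $\mathrm E[e^{\lambda W_i}\mid X_i]\le e^{\lambda^2v/2}$ for all real $\lambda$ and some $v>0$. The design is arbitrary, and $\|f\|^2=n^{-1}\sum_i\mathrm Ef^2(X_i)$. Let $\hat s$ minimize $n^{-1}\sum_i(Y_i-t(X_i))^2$ over $S$, to within a possibly random error $\delta\ge0$.

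**Theorem 4.** *If $V(S)\le V$, then for every $H>0$,*

$$\mathrm E\big\|\,|\hat s-s|\wedge H\big\|^2\le\kappa\left[\inf_{t\in S}\|t-s\|^2+(v+H^2)\frac Vn+\mathrm E\delta\right].$$

The sieve need not be bounded. If it lies within uniform distance $H$ of $s$, the truncation has no effect.

**Neural nets.** As in Barron (1994), let $S$ consist of the functions

$$g_0+\sum_{j=1}^kg_j\varphi(\langle a_j,x\rangle+b_j),\qquad x\in[0,1]^d,$$

with $|a_j|_1\le A$, $|b_j|\le A$ and $\sum_{j\ge0}|g_j|\le G$. There are $D=k(d+2)+1$ parameters.

**Corollary 3.** *Suppose that $\varphi$ is real analytic on $[-2A,2A]$, that $\|s\|_\infty\le G$ and that $\delta\le1/n$. Then, for $n\ge3$,*

$$\mathrm E\|\hat s-s\|^2\le\kappa\inf_{t\in S}\|t-s\|^2+C\,\frac{D\log\log n}n,$$

*where $C$ depends only on $\varphi,A,G$ and $v$.*

*Proof.* Polynomials approximate an analytic function on an interval at a geometric rate. Replacing $\varphi$ by a suitable polynomial of degree $m\le C\log n$ therefore moves every element of $S$ by at most $1/n$ in the uniform norm. The new sieve is uniformly bounded and polynomial of type $(D,m+1)$. The image of $\hat s$ minimizes the criterion on it to within $Cn^{-1}(1+n^{-1}\sum_i|W_i|)$. Apply Theorem 4. □

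## 5. The general exponential inequalities

Let $Z_1,\dots,Z_n$ be independent, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs. Put

$$\|f\|^2=\frac1n\sum_i\mathrm Ef^2(Z_i),\qquad\mathscr R(\mathscr F)=\mathrm E\sup_{f\in\mathscr F}\Big|\sum_i\varepsilon_if(Z_i)\Big|.$$

The first inequality deals with the bounded part of a contrast. It plays the role of Theorem 5 of Birgé and Massart (1998).

**Theorem 5.** *Let $V(\mathscr F)\le V$.*

*(i) If $n\|\tau f\|^2\le B$ for all $f\in\mathscr F$, then $\mathscr R(\tau\mathscr F)\le\kappa(\sqrt{BV}+V)$.*

*(ii) Let $\Gamma$ be measurable, with $\Gamma(z,\cdot)$ $1$-Lipschitz and $\Gamma(z,0)=0$. Put $\Gamma_f(z)=\Gamma(z,\tau f(z))$. For $0<a\le1$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$\Big|\sum_i[\Gamma_f(Z_i)-\mathrm E\Gamma_f(Z_i)]\Big|\le an\|\tau f\|^2+\frac\kappa a(V+x)\qquad\text{for all }f\in\mathscr F. \tag{5.1}$$

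The second deals with large values. It assumes nothing about an envelope of the class.

**Theorem 6.** *Let the $Z_i$ be identically distributed, let $V(\mathscr F)\le V$, and suppose that $n\mathrm E\,\omega(f(Z_1))\le B$ for all $f\in\mathscr F$. Then, for $x\ge0$,*

$$\mathrm P\left[\sup_{f\in\mathscr F}\sum_i\log_+|f(Z_i)|>\kappa(B+V+x)\right]\le e^{-x}.$$

To connect these with the likelihood, return to the setting of Section 4.1. Define $f_t=t/s-1$ on $\{s>0\}$, and

$$J(t)=\int_{s=0}t\,\mathrm d\mu+\mathrm E\,\omega(f_t(Z_1)),\qquad\mathscr F_B=\{f_t:t\in S,\ nJ(t)\le B\}.$$

For $u\ge-1$ we have $\omega(u)/6\le(\sqrt{1+u}-1)^2\le\omega(u)$. Hence

$$2h^2(s,t)\le J(t)\le12h^2(s,t). \tag{5.2}$$

**Lemma 1.** *Suppose that there are $T,C,V\ge1$ such that, for all $B\ge1$ and $x\ge0$,*

$$\mathscr R(\{f\wedge T:f\in\mathscr F_B\})\le B/256+CV, \tag{5.3}$$

$$\mathrm P\left[\sup_{f\in\mathscr F_B}\sum_i\log_+(f(Z_i)/T)>B/256+C(V+x)\right]\le e^{-x}. \tag{5.4}$$

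*Then (4.1) holds, with $\kappa$ replaced by a constant depending only on $T$ and $C$.*

## 6. Conclusion

### 6.1. Capacity versus coverings

A bound on the entropy of small balls under the true distribution suffices for estimators built from tests (Le Cam 1973; Birgé 2006). A minimum contrast estimator also needs control of the sieve at the observed points, and this is what brackets or uniform nets provide. The capacity provides it by being independent of the measure.

Zhivotovskiy and Hanneke (2018) studied local entropy under all empirical measures for binary classes. Theorem 1 gives a way to bound such entropies for real-valued classes. Covering numbers of polynomial images in Euclidean space were estimated by Zhang and Kileel (2023). What matters here is that our bound has no dependence on the ambient dimension and survives truncation.

### 6.2. Limits of the results

Finite capacity is sufficient for the rate $1/n$ but not necessary, as Theorem 3 shows. We have not determined whether the factor $\log k$ in that theorem is needed when $d\ge2$. Nor have we determined whether $\log\log n$ can be removed from Corollary 3 with a constant independent of $D$. Our numerical constants are too large to calibrate a test or a penalty. Finally, the results concern approximate global optimizers, and say nothing about how to compute them.

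## 7. Proofs

### 7.1. Classical tools

**Packing** (Haussler 1995). In a probability space, a family of sets of VC dimension at most $V$, whose pairwise symmetric differences have probability at least $p$, has at most $e(V+1)(2e/p)^V$ members.

**Chaining** (Vershynin 2018, Theorem 8.1.6). Let $A$ lie in the Euclidean ball of radius $\rho$ about the origin of $\mathbb R^n$. Suppose that its $\eta\rho$-separated subsets have at most $(\kappa/\eta)^{4V}$ points for $0<\eta\le1$. Let $\xi_1,\dots,\xi_n$ be independent, with $\mathrm Ee^{\lambda\xi_i}\le e^{\lambda^2/2}$ for all $\lambda$. Then $\sup_{a\in A}|\langle\xi,a\rangle|\le\kappa\rho\sqrt{V+y}$ with probability at least $1-e^{-y}$.

**Symmetrization and contraction** (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). The variable $X=\sup_{g\in\mathscr G}|\sum_i[g(Z_i)-\mathrm Eg(Z_i)]|$ satisfies $\mathrm EX\le2\mathscr R(\mathscr G)$. Composition with $L$-Lipschitz functions vanishing at zero, which may depend on the point, multiplies $\mathscr R$ by at most $2L$.

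**Talagrand's inequality** (Massart 2000, Theorem 4). If $|g|\le b$ and $\sum_i\mathrm Eg^2(Z_i)\le w$ for all $g\in\mathscr G$, then $X\le2\mathrm EX+\kappa(\sqrt{wy}+by)$ with probability at least $1-e^{-y}$.

### 7.2. Proof of Theorem 1

At the cost of halving $\eta$, we may restrict $\mu$ to a set of finite measure. Dividing $\mu$ by $\sigma^2$, we may take $\sigma=1$.

Let $(\xi_j)$ be a Poisson process with intensity $\mu$, let $(\varepsilon_j)$ be random signs, and let $U$ be uniform on $[-17/\eta,17/\eta]$, all independent. Put

$$Lf=\sum_j\varepsilon_jf(\xi_j).$$

This functional plays the part of the stable sketches of Indyk (2006). By Definition 1, the events $\{Lf>U\}$, $f\in\mathscr F$, have VC dimension at most $V$. By the packing theorem, it suffices to show that for two distinct members $f,g$ of our family,

$$\mathrm P[U\text{ lies strictly between }Lf\text{ and }Lg]\ge\eta^4/\kappa. \tag{7.1}$$

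Let $A=\{|f|\vee|g|>1\}$, so that $\mu(A)\le2$. Put $Y=L(f\mathbb 1_{A^c})$ and $Y'=L(g\mathbb 1_{A^c})$. These variables are independent of the points that fall in $A$ and of their signs. Since $\mathrm EY^2\le1$,

$$\mathrm P[|Y|>16/\eta]\le\eta^2/256. \tag{7.2}$$

One of the following two cases occurs.

*Case 1: $w=\int_{A^c}(f-g)^2\,\mathrm d\mu\ge\eta^2/2$.* We have $w\le4$ and $\mathrm E(Y-Y')^2=w$. Also

$$\mathrm E(Y-Y')^4=3w^2+\int_{A^c}(f-g)^4\,\mathrm d\mu\le16w.$$

By the Paley–Zygmund inequality,

$$\mathrm P[|Y-Y'|\ge\eta/2]\ge\mathrm P[(Y-Y')^2\ge w/2]\ge w/64\ge\eta^2/128.$$

So, with probability at least $e^{-2}\eta^2/256$, no point falls in $A$, $|Y|\le16/\eta$ and $|Y-Y'|\ge\eta/2$. On this event, the interval between $Lf$ and $Lg$ meets the range of $U$ in an interval of length at least $\eta/2$. This gives (7.1).

*Case 2: $\int_A(\tau f-\tau g)^2\,\mathrm d\mu\ge\eta^2/2$.* Let $A'=A\cap\{|\tau f-\tau g|\ge\eta/4\}$. Then $4\mu(A')+\eta^2/8\ge\eta^2/2$, so $\mu(A')\ge\eta^2/11$. With probability at least $e^{-2}\eta^2/11$, exactly one point $\xi$ falls in $A$, and it lies in $A'$. Let $\varepsilon$ be its sign. Then

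$$Lf=Y+\varepsilon f(\xi),\qquad Lg=Y'+\varepsilon g(\xi).$$

Given $\xi,Y,Y'$, we have $\varepsilon(f-g)(\xi)(Y-Y')\ge0$ with probability at least $1/2$. In that event, the interval between $Lf$ and $Lg$ contains the interval between $Y+\varepsilon f(\xi)$ and $Y+\varepsilon g(\xi)$. The latter contains the interval between $Y+\varepsilon\tau f(\xi)$ and $Y+\varepsilon\tau g(\xi)$. This last interval has length at least $\eta/4$, and lies in the range of $U$ when $|Y|\le16/\eta$. With (7.2), this gives (7.1) again.

For the statement without $\tau$, apply the result to $\mathscr F/M$, with $M$ large, radius $\sigma/M$, and $\eta/2$ in place of $\eta$. □

### 7.3. Proof of Corollary 1

Let $s$ be the centre of the ball. Equip $\{(z,u):u>s(z)\}$ with the measure $\mathrm d\mu\,\mathrm du$, and put $F_t(z,u)=(t-s)(z)/u$. By Proposition 1(i), this class has capacity at most $V$. Integrating in $u$ and using (5.2), we get for $t$ in the ball

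$$\|\tau F_t\|^2\le2J(t)\le24\sigma^2.$$

Neither $F_t$ nor $F_{t'}$ is truncated when $u\ge s\vee t\vee t'$. Therefore

$$\|\tau F_t-\tau F_{t'}\|^2\ge\int\frac{(t-t')^2}{s\vee t\vee t'}\,\mathrm d\mu.$$

Put $\beta=\eta^2/8$. Where $t\vee t'\ge\beta s$, the quantity $(\sqrt t-\sqrt{t'})^2$ is at most $\beta^{-1}$ times the last integrand. Elsewhere it is at most $\beta s\le4\beta(\sqrt s-\sqrt t)^2$. Thus

$$2h^2(t,t')\le\beta^{-1}\|\tau F_t-\tau F_{t'}\|^2+\eta^2\sigma^2.$$

If $h(t,t')\ge\eta\sigma$, it follows that $\|\tau F_t-\tau F_{t'}\|^2\ge\eta^4\sigma^2/8$. Apply Theorem 1 with radius $\sqrt{24}\,\sigma$ and relative separation $\eta^2/14$. □

### 7.4. Proof of Theorem 5

(i) Let $\rho^2=\sup_f\sum_i(\tau f)^2(Z_i)$. Apply Theorem 1 to the measure $\sum_i\delta_{Z_i}$, and then chaining, conditionally on the sample. This gives $\mathscr R(\tau\mathscr F)\le\kappa\sqrt V\,\mathrm E\rho$. Symmetrization and contraction give $\mathrm E\rho^2\le B+8\mathscr R(\tau\mathscr F)$. Solving the resulting quadratic inequality proves (i).

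(ii) For $j\ge0$, put $B_j=2^j/a^2$ and $y_j=x+j+1$. We combine (i), contraction and Talagrand's inequality. Outside an event of probability $e^{-y_j}$, for all $f$ with $n\|\tau f\|^2\le B_j$, the left side of (5.1) is at most

$$\kappa\left(\sqrt{B_j(V+y_j)}+V+y_j\right)\le\frac{aB_j}4+\frac\kappa a(V+y_j)\le\frac{aB_j}2+\frac\kappa a(V+x).$$

The last step uses the fact that $\kappa j-2^j/4$ is bounded above. The exceptional probabilities sum to less than $e^{-x}$. For a given $f$, the least admissible $j$ satisfies $B_j\le2n\|\tau f\|^2+a^{-2}$, and (5.1) follows. □

### 7.5. Proof of Theorem 6

The use of a large auxiliary sample goes back to Devroye (1982). Here we use one for each height, and cover the class on all of them with a single net.

Let $P$ be the law of $Z_1$, and put $b=256$. Let $\lambda_f(z)$ be the number of integers $l\ge1$ with $|f(z)|\ge b^{l-1}$. Then $\log_+|f|\le\lambda_f\log b$. For a positive integer $\Lambda\ge4(2b+4)B$, let $\Omega_\Lambda$ be the event that some $f\in\mathscr F$ satisfies

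$$\sum_{i\le n}\lambda_f(Z_i)=\Lambda,\qquad\sum_{i\le n}(\tau f)^2(Z_i)\le\Lambda/4. \tag{7.3}$$

We shall prove that

$$\mathrm P(\Omega_\Lambda)\le4e^{\kappa V-\Lambda/3}. \tag{7.4}$$

This implies the theorem. Indeed, take $\Lambda_0=\kappa(B+V+x)$ with a large enough constant. Since $(\tau f)^2\le\omega(f)$, inequality (5.1) with $\Gamma(z,u)=\tau(u)^2/2$ shows that $\sup_f\sum_i(\tau f)^2(Z_i)\le\Lambda_0/4$ with probability at least $1-e^{-x}/2$. By (7.4), $\sum_{\Lambda\ge\Lambda_0}\mathrm P(\Omega_\Lambda)\le e^{-x}/2$. Outside these exceptional events, $\sup_f\sum_i\lambda_f(Z_i)<\Lambda_0$.

**The auxiliary process.** Let $\Pi$ be a Poisson process of pairs $(z,l)$, $l\ge1$, with intensity $n(b/2)^lP$ at level $l$. Points are counted with multiplicity, and $(z,l)$ is given *weight* $l$. Put

$$F_f(z,l)=\tau(b^{1-l}f(z)),\qquad\|F_f\|_\Pi^2=\sum_{(z,l)\in\Pi}lF_f^2(z,l).$$

Note that $F_f^2(z,l)\le b^{1-l}\omega(f(z))$.

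Keep each point $(z,l)$ independently with probability $2b^{-l}$. The kept points are independent of the discarded ones, and have intensity $2n2^{-l}P$ at level $l$. We may therefore represent them as $(Z_i,l_i)_{i\le N}$. Here $N$ is Poisson with mean $2n$, each $Z_i$ has law $P$, $\mathrm P[l_i=l]=2^{-l}$, and all these variables are independent.

Let $\Omega'$ be the event that, for some $f\in\mathscr F$, we have $\|F_f\|_\Pi^2\le2\Lambda$ and the kept points with $|F_f|=1$ have total weight at least $\Lambda$.

**Lower bound for $\mathrm P(\Omega')$.** Condition on $Z_1,\dots,Z_n$ in $\Omega_\Lambda$, and choose $f$ as in (7.3). With probability at least $\frac12\,2^{-\Lambda}$, we have $N\ge n$, and $l_i=\lambda_f(Z_i)$ for every $i\le n$ with $\lambda_f(Z_i)\ge1$. Condition on this as well. The contributions to $\|F_f\|_\Pi^2$ are then as follows.

- The points $i\le n$ with $\lambda_f(Z_i)\ge1$ have $|F_f|=1$, and contribute exactly $\Lambda$.
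- The other points $i\le n$ satisfy $l_iF_f^2\le(\tau f)^2(Z_i)$, and contribute at most $\Lambda/4$.
- The kept points with $i>n$ number at most $4n$ on average, and contribute at most $4B$ on average.
- The discarded points contribute at most $\sum_ll(b/2)^lb^{1-l}B=2bB$ on average.

The last three contributions have total mean at most $\Lambda/2$. By Markov's inequality,

$$\mathrm P(\Omega')\ge\tfrac14\,2^{-\Lambda}\,\mathrm P(\Omega_\Lambda). \tag{7.5}$$

**Upper bound for $\mathrm P(\Omega')$.** Now condition on $\Pi$, so that only the choice of the kept points is random. The functions $(z,l)\mapsto b^{1-l}f(z)$ have capacity at most $V$. By Theorem 1, the set $\{F_f:\|F_f\|_\Pi^2\le2\Lambda\}$ contains a net of at most $e^{\kappa V}$ elements with squared radius $\Lambda/16$.

For $F_g$ in the net, let $A_g=\{|F_g|\ge1/2\}\subset\Pi$. Its weight, and hence its cardinality, is at most $8\Lambda$. If $\|F_f-F_g\|_\Pi^2\le\Lambda/16$, the points outside $A_g$ with $|F_f|=1$ have weight at most $\Lambda/4$. Let $K_g$ be the weight of the kept points of $A_g$. On $\Omega'$, some element of the net must therefore have $K_g\ge3\Lambda/4$. But

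$$\mathrm E[8^{K_g}\mid\Pi]\le\prod_{(z,l)\in A_g}\left(1+2(8/b)^l\right)\le e^{|A_g|/16}\le e^{\Lambda/2}.$$

Thus $\mathrm P(\Omega')\le e^{\kappa V+\Lambda/2}8^{-3\Lambda/4}$. Since $\frac34\log8-\frac12-\log2>\frac13$, comparison with (7.5) proves (7.4). □

### 7.6. Proofs of Lemma 1, Theorem 2 and Corollary 2

*Lemma 1.* For $u\ge-1$, put $\psi(u)=u-\omega(u)/4$. This function is increasing and $\frac32$-Lipschitz, it vanishes at zero, and $\log(1+u)\le\psi(u)$. Therefore

$$\log(t/s)\le\psi(f_t\wedge T)+\log_+(f_t/T). \tag{7.6}$$

Since $\mathrm Ef_t(Z_1)=-\int_{s=0}t\,\mathrm d\mu$, we also have $\mathrm E\psi(f_t\wedge T)\le\mathrm E\psi(f_t)\le-J(t)/4$.

For $f\in\mathscr F_B$, the function $\psi(f\wedge T)$ is bounded by $3T/2$, and $n\mathrm E\psi^2(f\wedge T)\le9TB/4$. Let $C'$ denote constants depending only on $T$ and $C$. By (5.3), contraction and Talagrand's inequality, with probability at least $1-e^{-y}$ all the centred sums of these functions are at most

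$$12(B/256+CV)+\kappa(\sqrt{TBy}+Ty)\le13B/256+C'(V+y).$$

We add (5.4) and use (7.6). With probability at least $1-2e^{-y}$,

$$\sum_i\log\frac ts(Z_i)\le-\frac n4J(t)+\frac B{16}+C'(V+y)\qquad\text{whenever }nJ(t)\le B.$$

Take $B=2^j$ and $y=x+j+2$ for all $j\ge0$. The exceptional probabilities sum to less than $e^{-x}$, and $C'j-2^j/32$ is bounded above. For a given $t$, the least admissible $j$ satisfies $2^j\le2nJ(t)+1$. The right side is then at most $-nJ(t)/16+C'(V+x)$. Now use (5.2). □

*Theorem 2.* By Proposition 1(i), $\mathscr F_B/T$ has capacity at most $V$. For $T\ge1$ we have $\omega(u/T)\le\omega(u)/T$. Theorem 6 therefore gives (5.4) when $T$ is a large enough numerical constant. Since $f\wedge T=T\tau(f/T)$ for $f\ge-1$, Theorem 5(i) bounds the left side of (5.3) by

$$\kappa T(\sqrt{BV}+V)\le B/256+\kappa V.$$

Lemma 1 now gives (4.1).

Let $X$ be the supremum in (4.1). For every $t\in S$,

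$$\frac n8h^2(s,\hat s)\le X+1+\sum_i\log\frac st(Z_i).$$

Taking expectations gives (4.2). □

*Corollary 2.* Apply (4.1) to $S_j$ with $x+x_j$ in place of $x$, and sum over $j$. We obtain a variable $\xi\ge0$ with $\mathrm E\xi\le1$ such that, for all $j$ and $t\in S_j$,

$$\sum_i\log\frac ts(Z_i)-\kappa_0(V_j+x_j)\le-\frac n8h^2(s,t)+\kappa_0\xi.$$

Use this at $\tilde s$, compare the penalized criterion with its value at a fixed $t\in S_j$, and take expectations. □

### 7.7. Proof of Theorem 3

Write $h=h(s,t)\le1$. Let $\gamma$ be the standard normal law on $\mathbb R^d$, let $P$ be the law with density $s$, and put $w=\mathrm dP/\mathrm d\gamma$. Let $\nu$ be the mixing measure of $t$ minus that of $s$. It has at most $2k$ atoms.

Expand $\exp(\langle\theta,z\rangle-|\theta|^2/2)$ in homogeneous polynomials of $\theta$, and integrate against $\nu$. This gives the pointwise identity

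$$f_t=\sum_{\ell\ge0}u_\ell/w.$$

Here $u_\ell$ is the orthogonal projection of $Q_\ell/\ell!$ on the $\ell$th Hermite chaos of $L_2(\gamma)$, where $Q_\ell(z)=\int\langle\theta,z\rangle^\ell\,\mathrm d\nu(\theta)$.

**Moments.** This step follows the moment comparisons of Wu and Yang (2020) and Doss *et al.* (2023). Let $|y|=1$, and let $H_i(a)=\mathrm E(a+\sqrt{-1}\,\zeta)^i$, with $\zeta$ standard normal, be the $i$th Hermite polynomial. Then $Q_i(y)=\int H_i(\langle y,z\rangle)(t-s)(z)\,\mathrm dz$. Under either mixture, $H_i(\langle y,\cdot\rangle)$ has $L_2$ norm at most $(R+2\sqrt{2i})^i$. The Cauchy–Schwarz inequality gives

$$|Q_i(y)|\le MR^i\quad(i<2k),\qquad M=3(25k)^kh.$$

Let $a_1,a_2,\dots\in[-R,R]$ be the distinct projections on $y$ of the atoms of $\nu$. At these points, Newton's interpolation formula reads $a^\ell=\sum_ic_i\prod_{l\le i}(a-a_l)$, where $i<2k$ and $|c_i|\le\binom\ell iR^{\ell-i}$. The integral of the $i$th product against the projection of $\nu$ is at most $(2R)^iM$ in absolute value. Hence $|Q_\ell(y)|\le(3R)^\ell M$ for every $\ell$.

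The polynomial $Q_\ell$ depends only on the projection of $z$ on a space of dimension at most $2k$. The $\ell$th moment of a $\chi^2_{2k}$ variable is at most $2^{2\ell+k}\ell!$. Therefore

$$\|u_\ell\|_{L_2(\gamma)}\le2^{k/2}(6R)^\ell M/\sqrt{\ell!}.$$

Let $r\ge2$. Hypercontractivity (Janson 1997, Theorem 5.10) gives $\|u_\ell\|_{L_{2r}(\gamma)}\le(2r)^{\ell/2}\|u_\ell\|_{L_2(\gamma)}$. Jensen's inequality gives $\int w^{-2(r-1)}\,\mathrm d\gamma\le e^{2r^2R^2}$. By the Cauchy–Schwarz inequality and $\ell!\ge(\ell/e)^\ell$,

$$\|u_\ell/w\|_{L_r(P)}\le3h(36k)^ke^{rR^2}\left(200R^2r/\ell\right)^{\ell/2}. \tag{7.7}$$

**Decomposition.** For $j\ge1$, put $m_j=\lceil AR^2\rceil(kj+2^j)$, where $A$ is a large numerical constant. If $r=2^{j+1}$ and $\ell\ge m_j$, then

$$\frac\ell{200R^2r}\ge\frac A{400}(1+k2^{-j}),\qquad(1+k2^{-j})^{\ell/2}\ge(k2^{-j})^k,\qquad36^k2^{jk}e^{rR^2}\le e^{5\ell/A}.$$

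The right side of (7.7) is thus at most $3he^{5\ell/A}(400/A)^{\ell/2}\le4^{-\ell}h$. Write

$$f_t=g_0+\sum_{j\ge1}2^{-j}g_j,\qquad g_0=\sum_{\ell<m_1}\frac{u_\ell}w,\qquad g_j=2^j\sum_{m_j\le\ell<m_{j+1}}\frac{u_\ell}w.$$

Given a numerical $\alpha\in(0,1)$, to be fixed below, we can choose $A$ so that

$$\|eg_j\|_{L_{2^{j+1}}(P)}\le\alpha h\qquad(j\ge1). \tag{7.8}$$

**Capacities.** Fix $s$ and let $t$ vary. For $j\ge0$, the classes $\{g_j\}$ and $\{g_j^{2^j}\}$ are polynomial of type $(k(d+1),2^jm_{j+1})$. Their capacities are at most

$$\kappa kd\log(e2^jm_{j+1})\le\kappa(j+1)^2V, \tag{7.9}$$

with $V=kd\log(ekR)$.

For $d=1$, the bound $\kappa(j+1)^2V$ also holds with $V=R^2k$. When $2^j>k$, it follows from the left side of (7.9). When $2^j\le k$, observe that $g_j$ lies in a fixed linear space of dimension at most $m_{j+1}\le\kappa R^2k(j+1)$. Both classes are then polynomial of type $(m_{j+1},2^j)$, which gives the bound.

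**Verification of (5.4).** Restrict to $f_t\in\mathscr F_B$, so that $nh^2\le B$. By (7.8), the function $(eg_j)^{2^j}$ has second moment at most $\alpha^2B/n$. Apply Theorem 6 to these functions with $x+j$ in place of $x$, divide by $2^j$, and sum over $j$. With probability at least $1-e^{-x}$,

$$X:=\sum_{j\ge1}\sup_t\sum_i\log_+|eg_j(Z_i)|\le\kappa_1\alpha^2B+\kappa(V+x), \tag{7.10}$$

where $\kappa_1$ is the constant of Theorem 6.

The inequality $\omega(a+b)\le4\omega(a)+4\omega(b)$ and (7.8) give $n\mathrm E\,\omega(g_0)\le8B$. Moreover $|f_t|\le|g_0|+\sup_{j\ge1}|g_j|$. For $T\ge2$ it follows that

$$\log_+(f_t/T)\le\log_+|2g_0/T|+\sum_{j\ge1}\log_+|eg_j|.$$

Apply Theorem 6 to the first term and (7.10) to the second. The coefficient of $B$ in the resulting bound is $\kappa_1(16/T+\alpha^2)$. This gives (5.4) for a large numerical $T$ and all small $\alpha$. Fix such a $T$.

**Verification of (5.3).** For each $t$, at most $X$ observations satisfy $|g_j(Z_i)|>1$ for some $j\ge1$. At all the others,

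$$f_t\wedge T=T\,\tau\left(2\tau\Big(\frac{g_0}{2T}\Big)+\frac1T\sum_{j\ge1}2^{-j}\tau g_j\right).$$

Both sides are everywhere bounded by $T$ in absolute value. By contraction, Theorem 5(i) and (7.10), the left side of (5.3) is at most

$$4T\mathscr R(\{\tau(g_0/(2T))\})+2\sum_{j\ge1}2^{-j}\mathscr R(\{\tau g_j\})+2T\,\mathrm EX\le\kappa(\sqrt{BV}+V)+2T\kappa_1\alpha^2B.$$

Choosing $\alpha$ so that $2T\kappa_1\alpha^2\le1/512$ gives (5.3). Lemma 1 yields (4.1), and the risk bound follows as in Theorem 2. □

### 7.8. Proof of Theorem 4

Put $\mathscr F=S-s$ and $|f|_n^2=\sum_if^2(X_i)$. Condition on the design, and let $\rho_j^2=2^jv$. We use Theorem 1 without $\tau$, and chaining. With probability at least $1-e^{-x}$, for all $j\ge0$ and all $f\in\mathscr F$ with $|f|_n\le\rho_j$,

$$2\sum_iW_if(X_i)\le\kappa\rho_j\sqrt{v(V+x+j+1)}\le\rho_j^2/4+\kappa v(V+x).$$

The least admissible $j$ satisfies $\rho_j^2\le2|f|_n^2+v$. Hence

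$$\mathrm E\sup_{f\in\mathscr F}\Big[2\sum_iW_if(X_i)-\tfrac12|f|_n^2\Big]\le\kappa vV.$$

For $\hat f=\hat s-s$ and any fixed $f\in\mathscr F$,

$$|\hat f|_n^2-2\sum_iW_i\hat f(X_i)\le|f|_n^2-2\sum_iW_if(X_i)+n\delta.$$

It follows that $\mathrm E|\hat f|_n^2\le2n\|f\|^2+2n\mathrm E\delta+\kappa vV$.

Finally, apply (5.1) to $\mathscr F/H$, with $\Gamma(z,u)=\tau(u)^2/2$ and $a=1/4$. This gives

$$n\,\mathrm E\big\|\,|\hat f|\wedge H\big\|^2\le2\mathrm E|\hat f|_n^2+\kappa H^2V.\qquad\square$$

### 7.9. Proof of Proposition 2

Let $\mu$ be uniform on $\{1,\dots,D\}\times\{-1,1\}^{m+1}$. For $\theta\in\{0,\dots,m\}^D$ and $0<\beta\le1/2$, put

$$t_\theta(i,y_0,\dots,y_m)=1+\beta y_{\theta_i}.$$

By Lagrange interpolation, this family is polynomial of type $(D,m)$.

A Hamming ball of radius $D/4$ has at most $2^{0.82D}m^{D/4}$ points. A greedy choice therefore gives $N\ge2$ parameters that differ pairwise in at least $D/4$ coordinates, with $\log N\ge\kappa^{-1}D\log(em)$. The corresponding densities have mutual squared Hellinger distances at least $\beta^2/16$, and Kullback–Leibler divergences at most $8\beta^2$.

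Take $\beta^2=\frac14\wedge\frac{\log N}{16n}$. The divergences between the laws of the samples are then at most $\frac12\log N$. Under this condition, Birgé's form of Fano's lemma (Massart 2007, Corollary 2.18) shows that every rule for identifying the parameter has maximal error probability at least $1/7$. The maximal risk is therefore at least $\beta^2/448$. □
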